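# Error Rates of Total Variation Wavelet Inpainting under Random Loss: Haar versus Daubechies 7-9

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) wavelet inpainting restores an image from the wavelet coefficients that survive a lossy channel. We ask whether the restoration becomes accurate as the resolution grows, for images with shading and texture as well as edges. We consider periodic $n\times n$ images, a full-depth transform on a randomly shifted grid, and noiseless data in which the mean is kept and each remaining coefficient is lost independently with probability $p\in(0,1)$. For the Haar wavelet, we prove that the expected mean absolute error is at most $Cn^{-\gamma}$ times the normalized TV, for every image, with $\gamma=\gamma(p)>0$. Upper and lower bounds show that the best exponent is of order $1-p$ as $p\to1$, and falls short of $1$ by order $p$ as $p\to0$. For all other Daubechies orthonormal wavelets, and for both JPEG2000 wavelets, the error on one fixed Lipschitz image stays bounded away from zero. For the Daubechies 7-9 wavelet, no other method removes this failure: every sequence of decoders is inconsistent on some $C^1$ image.

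**Key words.** total variation, wavelet, inpainting, random erasures, error estimate.

## 1 Introduction

### 1.1 Total Variation Wavelet Inpainting under Random Loss

Wavelet inpainting is the task of reconstructing an image when some of its wavelet coefficients are missing. Let $n=2^J$, and let $u$ be an image on $\Omega=(\mathbb Z/n\mathbb Z)^2$. We write

$$Du(x)=\big(u(x+e_1)-u(x),\,u(x+e_2)-u(x)\big),\qquad TV(u)=\sum_x|Du(x)|.$$

Norms $\|\cdot\|_r$ of images are unnormalized sums. Thus $TV(u)/n$ corresponds to total variation on the unit square.

Let $A$ be a periodic separable wavelet transform with all $J$ levels, and let $S$ select the received coefficients. The noiseless model of Chan, Shen and Zhou [5] is

$$\hat u\in\arg\min_v\ \{TV(v):\ SAv=SAu\}.\tag{1}$$

Ye and Zhou [15] designed an approximated primal-dual hybrid gradient (PDHG) algorithm to solve (1) with the non-orthogonal Daubechies 7-9 wavelet. They tested it after discarding half of the coefficients at random, and observed that it preserved the shading of the sky in the cameraman image.

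This experiment raises a question about the model. Random loss removes coarse coefficients too, so the damage does not shrink as $n$ grows. Does the error of $\hat u$ shrink? And does passing from an orthogonal wavelet such as Haar to the 7-9 wavelet affect the answer?

Throughout, the single scaling coefficient is received. Each remaining coefficient is lost independently with probability $p\in(0,1)$, and $q=1-p$. An image aligned with the grid could itself be a lost wavelet. We therefore encode $u_s=u(\cdot-s)$, where $s\in\Omega$ is uniform, independent of the losses, and known to the receiver. With $\hat u$ the reconstruction of $u_s$, set

$$\operatorname{err}(u)=n^{-2}\,\mathbb E\|\hat u-u_s\|_1 .$$

All bounds for (1) hold for every choice of minimizer. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We prove the following.

- **Haar wavelet.** Every image satisfies
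$$\operatorname{err}(u)\le C\,n^{-\max\{cq,\;1-Cp\}}\ \frac{TV(u)}n .\tag{2}$$
For large $n$, the samples $U_n(x)=U(x/n)$ of one fixed Lipschitz function $U$ satisfy
$$\operatorname{err}(U_n)\ge c\,p\,n^{-\min\{Cq,\;1-cp\}}.\tag{3}$$
- **Smoother wavelets.** For every other Daubechies orthonormal wavelet, and for the 5-3 and 7-9 wavelets, $\operatorname{err}(U_n)\ge cp$ for large $n$. Here $c$ depends on the wavelet.
- **Daubechies 7-9 wavelet.** Every sequence of decoders, variational or not, has $\limsup_n\operatorname{err}\ge cp$ on some $C^1$ image with values in $[0,1]$ and gradient at most $1$.

### 1.2 Related Error Estimates

Much of the work on (1) since [5] concerns its numerical solution, see e.g. [4, 15]. Error estimates have mostly been developed for other measurements. Cai, Choi and Wei [1] treated TV inpainting from a fixed fraction of random pixels. For bounded images of bounded variation, they obtained mean squared error $O(n^{-1/2}\log^{3/2}n)$.

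The closest results are those of Cai, Shen and Ye [3] and Cai, Choi and Yang [2] on frame-based recovery from random samples. The latter paper includes wavelet inpainting among its examples. These arguments rest on a uniform law of large numbers, which needs each sample to have small influence. In a full-depth transform, one coefficient can carry a fixed fraction of the energy. Theorem 4.5 shows that no vanishing bound can then hold for general wavelets.

Compressed sensing guarantees for TV, such as those of Needell and Ward [12], use measurements incoherent with the Haar basis. Our measurements are the Haar coefficients themselves. King, Kutyniok and Zhuang [11] analyzed the inpainting of an edge across a spatial gap, and De Castro, Duval and Petit [10] studied support recovery for piecewise constant images. Estimate (2) assumes no sparsity of the gradient and no geometric structure.

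Several tools below are borrowed. Shifting the wavelet grid is familiar from cycle spinning [8]. The tents of Section 2 are Faber–Schauder functions. Section 3 uses a Whitney chain, hole filling in the sense of Widman [14], and a cluster model related to fractal percolation [6]. The last proof uses Le Cam's testing argument [13].

Section 2 expresses lost Haar coefficients through a small part of the gradient. Section 3 proves (2), Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Recovery Formulas

### 2.1 Local Averages in the Haar Basis

In Sections 2 and 3, $A$ is the Haar transform. A dyadic square $Q$ of *level* $m$ has side $\ell_Q=2^m$, and $h_Q$ is the mean of $h$ on $Q$. For $m\ge1$ and $i=1,2$, the function $\psi_Q^i$ equals $-1$ on the half of $Q$ with smaller $x_i$, equals $1$ on the other half, and vanishes elsewhere. Also $\psi^3_Q=\psi^1_Q\psi_Q^2$.

Let $V$ be the span of the lost wavelets, so that the feasible set of (1) is $u+V$. A square is *open* if at least one of its three coefficients is lost. This has probability at most $3p$.

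For an edge $e=(x,x+e_i)$, put $Dh(e)=h(x+e_i)-h(x)$. We write $e\subset Q$ if both endpoints lie in $Q$ and $e$ does not wrap around $\Omega$. The random shift enters the upper bounds only through

$$\mathbb E_s|Du_s(e)|\le \mathbb E_s|Du_s(x)|=TV(u)/n^2.\tag{4}$$

Let $R$ and $R'=R+\ell e_1$ be adjacent dyadic squares of side $\ell=2^m$, without wrapping. We define edge weights $\omega=\omega_{R,R'}$ recursively. Put $\omega=1$ on the $\ell$ edges from $R$ to $R'$, and label $R$ by $(0,1)$ and $R'$ by $(1,0)$. If a square $T$ of positive level has label $(a,b)$, set

$$d=\begin{cases}0,&\text{if the coefficient of }\psi_T^1\text{ is received},\\ (a+b)/2,&\text{otherwise.}\end{cases}$$

Label the two left children of $T$ by $(a,d)$ and the two right children by $(d,b)$. Put $\omega=d$ on the edges crossing the vertical midline of $T$. All other edges have weight zero. For vertically adjacent squares, exchange the coordinates.

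**Lemma 2.1.** *For every $h\in V$,*

$$\ell\,(h_{R'}-h_R)=\sum_e\omega(e)Dh(e).\tag{5}$$

*Moreover, $\mathbb E\sum_e\omega(e)=(2+2p)^m$.*

*Proof.* Let $L_T(a,b)$ be the sum of $\big(a+(b-a)j/\ell_T\big)Dh(e)$ over horizontal edges $e\subset T$, where $j\in\{1,\dots,\ell_T-1\}$ is the position of $e$ in its row. Telescoping along rows gives

$$\ell(h_{R'}-h_R)=L_R(0,1)+L_{R'}(1,0)+\sum_{e\text{ from }R\text{ to }R'}Dh(e).\tag{6}$$

Now consider the following affine function of $d$, in which the first two sums run over children of $T$:

$$\sum_{T'\text{ left}}L_{T'}(a,d)+\sum_{T'\text{ right}}L_{T'}(d,b)+d\sum_{e\text{ crossing the midline}}Dh(e).$$

At $d=(a+b)/2$ it equals $L_T(a,b)$. By (6), its slope is $2\langle h,\psi_T^1\rangle/\ell_T$, which vanishes if that coefficient is received. Thus each step of the recursion preserves the right side of (6), proving (5).

For a square $T$ of level $j$ with given label $(a,b)$, we have

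$$\mathbb E\sum_{e\subset T}\omega(e)+2^j\,\frac{a+b}2=(2+2p)^j\,\frac{a+b}2 .$$

Indeed, this is clear for $j=0$, and follows inductively by summing over the children and using $\mathbb Ed=p(a+b)/2$. Adding the identities for $R$ and $R'$ completes the proof. □

The Haar expansion of $h\in V$ is the sum of $(h_R-h_Q)1_R$ over open squares $Q$ and their children $R$. Hence (5) gives

$$\|h\|_1\le2\sum_ew(e)|Dh(e)|,\qquad w:=\sum_{Q\text{ open}}\ell_Q\sum_{R,R'}\omega_{R,R'},\tag{7}$$

where the inner sum runs over the four adjacent pairs of children of $Q$.

### 2.2 A Weighted Model

The receiver can compute $w$ from the loss pattern. Using it as a weight gives a decoder with an explicit rate.

**Proposition 2.2.** *If $\hat u$ minimizes $\sum_ew(e)|Dv(e)|$ subject to $SAv=SAu_s$, then*

$$\operatorname{err}(u)\le24\,n^{-1+\log_2(1+p)}\,\frac{TV(u)}n .$$

*Proof.* Minimality and (7) give $\|\hat u-u_s\|_1\le4\sum_e w(e)|Du_s(e)|$. The weights $\omega_{R,R'}$ are independent of the losses at the common parent of $R$ and $R'$. Therefore

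$$\mathbb E\sum_ew(e)\le\sum_{m=1}^J\frac{n^2}{4^m}\cdot3p\cdot2^m\cdot4(2+2p)^{m-1}\le6n^2(1+p)^J.$$

Now apply (4). □

At $p=1/2$ the rate is about $n^{-0.415}$. In the algorithm of [15], this model changes only the dual projection. The unweighted model (1) is harder to analyze, since minimality directly gives only $TV(\hat u-u)\le2TV(u)$. We show next that its minimizers nevertheless satisfy a weighted estimate.

## 3 Convergence Analysis

### 3.1 Arbitrary Loss Rates

Fix the loss pattern. Let $T$ be a dyadic square with grandparent $T''$, and let $i\in\{1,2\}$. We call $T$ *$i$-shielded* if the coefficient of $\psi^i_{T''}$ is received and $T$ lies in the middle half of $T''$ in the coordinate $x_i$.

Descend through the nested dyadic squares from $\Omega$ to $Q$, recording the types of shield encountered. Whenever both types are on record, increase a counter by one and erase the record. Let $K(Q)$ be the value of the counter after visiting $Q$, starting from $K(\Omega)=0$. The counter increases by at most one per level, and it has two further properties.

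- **(K1)** If $R\subset Q$, then for each $i$, at least $K(R)-K(Q)-1$ squares $T$ with $R\subset T\subsetneq Q$ are $i$-shielded. This holds because every increment below $Q$, except possibly the first, completes a record begun below $Q$.
- **(K2)** If $R\subset Q$ touches a side of $Q$, then $K(R)\le K(Q)+2$. For the left side, say, only the child of $Q$ can be $1$-shielded among the squares in (K1).

Let $Q(e)$ be the smallest dyadic square with $e\subset Q(e)$, and set $\nu(e)=K(Q(e))$. For edges that wrap around, set $\nu(e)=0$.

**Lemma 3.1.** *The weights of Section 2 satisfy*

$$0\le\omega_{R,R'}(e)\le4\cdot2^{\max\{K(R),K(R')\}-\nu(e)}.$$

*Proof.* Consider a horizontal pair. For an edge from $R$ to $R'$ we have $\nu(e)\le K(R)$, and the claim holds. By symmetry, it remains to treat $e\subset R$.

Let $\mu(T)$ be the larger entry of the label of $T$. It does not increase from parent to child, and $\omega(e)\le\mu(Q(e))$. Suppose $T$ is $1$-shielded and its grandparent lies in $R$. Then $T$ and its parent both have label entry zero on the midline of the grandparent. The other entry of $T$ is at most half the other entry of its parent. Thus $\mu$ drops by at least a factor of two at $T$. By (K1), this happens at least $\nu(e)-K(R)-2$ times between $R$ and $Q(e)$. □

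Let $\partial Q$ denote the pixels in the outermost rows and columns of $Q$.

**Lemma 3.2.** *For every $h\in V$ and every dyadic square $Q$,*

$$\sum_{x\in\partial Q}|h(x)-h_Q|\le C\sum_{e\subset Q}2^{K(Q)-\nu(e)}|Dh(e)|.\tag{8}$$

*Proof.* It suffices to treat the left column of $Q=[0,2^m)^2$, with $m\ge1$. For $0\le j<m$, let $\mathcal F_j$ consist of the level-$j$ subsquares of $Q$ in the strip $2^j\le x_1<2^{j+2}$. For $j=0$ and $j=m-1$, also include those touching the left side. Each pixel belongs to at most four squares from these families. Each such square $R$ is a child of $Q$ or has a grandparent in $Q$ touching the left side. Hence $K(R)\le K(Q)+4$ by (K2).

Let $W_j(y)$ be the level-$j$ square containing $(2^j,y)$, and telescope along

$$h(0,y),\ h_{W_0(y)},\ h_{W_1(y)},\ \dots,\ h_{W_{m-1}(y)},\ h_Q .$$

For $j\le m-2$, the children of $W_{j+1}(y)$ belong to $\mathcal F_j$, and one of them is adjacent to $W_j(y)$. Thus $|h_{W_j(y)}-h_{W_{j+1}(y)}|$ is bounded by five differences between adjacent members of $\mathcal F_j$. The first and last steps are bounded in the same way, using $\mathcal F_0$ and $\mathcal F_{m-1}$. Each pair at level $j$ is used for at most $2^{j+1}$ values of $y$, so

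$$\sum_y|h(0,y)-h_Q|\le C\sum_j\ \sum_{R,R'\in\mathcal F_j\text{ adjacent}}2^j|h_R-h_{R'}|.$$

Now (8) follows from (5), Lemma 3.1 and the bounded overlap. □

**Theorem 3.3.** *There is an absolute constant $\rho\in[3/4,1)$ such that, for every loss pattern, every image $u$ and every minimizer $\hat u$ of (1) with the Haar transform,*

$$\|\hat u-u\|_1\le Cn\sum_e\rho^{\nu(e)}|Du(e)|.\tag{9}$$

*Under random loss and shift, $\operatorname{err}(u)\le Cn^{-cq}\,TV(u)/n$.*

*Proof.* Put $h=\hat u-u$ and

$$a_j=\sum_{\nu(e)=j}|Dh(e)|,\qquad b_j=\sum_{\nu(e)=j}|Du(e)|.$$

*Step 1: a family of competitors.* Fix $k\ge1$. Partition $\Omega$ into *cells*: the maximal dyadic squares with $K\ge k$, and the remaining single pixels. Cells of the first kind have $K=k$. An edge lies inside a cell exactly when $\nu(e)\ge k$.

Let $g$ be obtained by averaging $h$ over each cell. Each Haar coefficient of $g$ is either zero or the corresponding coefficient of $h$. Hence $g\in V$, and $\hat u-g$ is feasible.

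Let $Z$ be the set of pixels at which at least one of the two forward edges has $\nu<k$. Since $Dg=0$ outside $Z$, minimality gives

$$\sum_{x\in Z}|D\hat u(x)|\le\sum_{x\in Z}|Du(x)+D(h-g)(x)|.$$

Suppose a forward edge $e$ at $x\in Z$ has $\nu(e)\ge k$. Then $Dg(e)=0$. Also $x$ lies on the boundary of its cell, so $\nu(e)\le k+2$ by (K2). An edge with $\nu(e)<k$ has both endpoints on the boundaries of their cells. Consequently,

$$\frac1{\sqrt2}\sum_{\nu(e)<k}|D\hat u(e)|\le\sum_{j\le k+2}b_j+\sum_{j=k}^{k+2}a_j+4\sum_{\text{cells }Q}\ \sum_{x\in\partial Q}|h(x)-h_Q|.$$

Single pixels contribute nothing to the last sum. By Lemma 3.2,

$$\sum_{j<k}a_j\le C_1\sum_{j\le k+2}b_j+C_1\sum_{j\ge k}2^{k-j}a_j\tag{10}$$

with an absolute constant $C_1$.

*Step 2: absorption.* Multiply (10) by $\rho^k$ and sum over $k\ge1$. For $\rho\ge3/4$ we have $\sum_{i\ge0}(2\rho)^{-i}\le3$, and therefore

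$$\frac\rho{1-\rho}\sum_j\rho^ja_j\le\frac{C_1}{\rho^2(1-\rho)}\sum_j\rho^jb_j+3C_1\sum_j\rho^ja_j .$$

Choose $\rho$ so that $\rho/(1-\rho)=3C_1+3$. Then $\sum_j\rho^ja_j\le C\sum_j\rho^jb_j$.

If $e\subset Q$ and $Q$ has level $m$, then $K(Q)\le\min\{\nu(e),J-m\}$. Hence $2^{K(Q)-\nu(e)}\le\rho^{\nu(e)+m-J}$. By (7) and Lemma 3.1,

$$\|h\|_1\le C\sum_{m=1}^J2^m\rho^{m-J}\sum_e\rho^{\nu(e)}|Dh(e)|\le Cn\sum_j\rho^ja_j .$$

This proves (9).

*Step 3: averaging.* By (4), it remains to show that $\mathbb E\sum_e\rho^{\nu(e)}\le Cn^{2-cq}$. Let $Q_j(x)$ be the level-$j$ square containing $x$, and put $m=\lceil J/2\rceil$. At most $2n^{3/2}$ edges lie inside no level-$m$ square. Each remaining edge, with initial point $x$, has $\nu(e)\ge K(Q_m(x))$.

Choose $x$ uniformly. The square $Q_j(x)$ is $i$-shielded exactly when binary digits $j$ and $j+1$ of $x_i$ differ and the coefficient of $\psi^i_{Q_{j+2}(x)}$ is received. For $0\le j\le J-2$ and $i=1,2$, these events are independent and have probability $q/2$.

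The levels $m,\dots,J-2$ contain at least $qJ/6-2$ disjoint blocks of $\lceil2/q\rceil$ consecutive levels. Independently, each block contains shields of both types with probability at least $(1-e^{-1})^2>1/3$. The counter increases within every such block. Hence

$$\mathbb E\rho^{K(Q_m(x))}\le\Big(1-\frac{1-\rho}3\Big)^{qJ/6-2}\le Cn^{-cq},$$

which completes the proof. □

**Remark 3.4.** For images with $|Du|\le1/n$, estimate (9) requires no shift. It bounds the expected supremum of the mean absolute error over this whole class by $Cn^{-cq}$. For images with values in $[0,1]$, our upper bounds also control the mean squared error after clipping $\hat u$ to $[0,1]$.

### 3.2 Small Loss Rates

When few coefficients are lost, problem (1) splits into subproblems that are mostly small. Together with Theorem 3.3, the next result proves (2).

**Theorem 3.5.** *For model (1) with the Haar transform, every image satisfies $\operatorname{err}(u)\le Cn^{-1+Cp}\,TV(u)/n$.*

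*Proof.* Identify the pixel $x$ with $x+[0,1]^2$ in the torus of side $n$. The *skeleton* of a square is the union of the boundaries of its four children. If $D\psi^i_Q(x)\ne0$, then $x+(1,1)$ lies on the skeleton of $Q$.

Link two open squares if their skeletons meet. For a connected component $\mathcal C$ of this graph, let $M(\mathcal C)$ be its highest level. Let $Z(\mathcal C)$ be the set of $x$ for which $x+(1,1)$ lies on one of its skeletons. These sets are disjoint.

Split the Haar expansion of $h=\hat u-u_s$ as $\sum_{\mathcal C}h_{\mathcal C}$. Then $Dh_{\mathcal C}$ is supported in $Z(\mathcal C)$. Comparing $\hat u$ with $\hat u-h_{\mathcal C}$ gives

$$TV(h_{\mathcal C})\le2\sum_{x\in Z(\mathcal C)}|Du_s(x)|.$$

The function $h_{\mathcal C}$ has mean zero on all squares of level $M(\mathcal C)$. The Poincaré inequality on those squares and (4) yield

$$\mathbb E\|h\|_1\le C\,\frac{TV(u)}{n^2}\ \mathbb E\sum_{\mathcal C}2^{M(\mathcal C)}|Z(\mathcal C)|.\tag{11}$$

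For $x\in Z(\mathcal C)$, take a shortest chain of linked squares $Q_0,\dots,Q_k$ from a member of level $M=M(\mathcal C)$ to a square whose skeleton contains $x+(1,1)$. Its levels satisfy $m_i\le m_0=M$, and nonconsecutive skeletons are disjoint. We claim that every chain with these two properties satisfies

$$\sum_{i=0}^{k-1}(m_{i+1}-m_i)_+\le2k.\tag{12}$$

Fix $l\le M$. Each step with $m_i<l\le m_{i+1}$ ends a maximal run of squares of level below $l$. The two squares flanking this run have disjoint skeletons, both made of edges of the grid with mesh $2^{l-1}$. Their distance in the maximum norm is therefore at least $2^{l-1}$. The side lengths in the run must sum to at least this distance. So the number of such steps is at most $\sum_{i:\,m_i<l}2^{m_i-l+1}$, a sum that excludes $i=0$. Summing over $l$ proves (12).

We now count these chains. There are $n^24^{-M}$ choices of $Q_0$. Given the levels, each step has at most $C_02^{(m_i-m_{i+1})_+}$ choices, where $C_0$ is absolute. There are at most $C2^{m_k}$ choices of $x$. By (12), the total descent is at most $M-m_k+2k$. Each level sequence thus accounts for at most $Cn^22^{-M}(4C_0)^k$ pairs of a chain and a pixel.

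A level sequence starting at $M$ is determined by its ascents and descents. For any $t\in(0,1]$, the number of sequences is therefore at most

$$\binom{3k}k\binom{M+3k}k\le8^k\,t^{-k}(1+t)^{M+3k}\le(64/t)^k(1+t)^M.$$

Each chain is open with probability at most $(3p)^{k+1}$. If $t:=1536\,C_0\,p\le1$, it follows that

$$\mathbb E\sum_{\mathcal C}2^{M(\mathcal C)}|Z(\mathcal C)|\le Cn^2p\sum_{M=1}^J(1+t)^M\sum_{k\ge0}2^{-k}\le Cn^2(1+t)^J.$$

With (11), this proves the theorem for small $p$. For the remaining $p$, enlarge $C$ so that $Cp\ge1$ and apply Theorem 3.3. □

## 4 Lower Bounds

### 4.1 The Test Image

We use a shaded image with curved level lines. Let $F$ be the continuous periodic function with $F(0)=0$ and slopes $1,0,-1,0$ on the four quarters of $[0,1]$. Let $O=(1/16,3/16)^2$. Choose a smooth cutoff $\chi$, compactly supported in $(0,1/4)^2$, that equals $1$ near $\overline O$. Define

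$$U(\xi)=F(\xi_1)+\chi(\xi)G(\xi_2),\qquad G(0)=0,\qquad\frac{G'(t)}{\sqrt{1+G'(t)^2}}=\varepsilon e^t.$$

Here $\varepsilon>0$ is fixed and so small that $|\partial_1(\chi G)|\le1/2$. In Sections 4.1 and 4.2, $n$ is sufficiently large.

Set $z=DU_n/|DU_n|$ on the two sloping strips. Near their ends, $z=\pm e_1$. On the two flat strips, where $DU_n=0$, interpolate linearly between these values. Then $|z|\le1$ and $\langle z,DU_n\rangle=TV(U_n)$.

On the first strip, $|DU_n|\ge1/(2n)$, and the difference quotients of $U$ converge smoothly to $\nabla U$. Hence $\kappa=D^Tz$ satisfies

$$|\kappa|\le C/n\ \text{ on }\Omega,\qquad n\kappa(x)=-\varepsilon e^{x_2/n}+O(1/n)\ \text{ on }nO.\tag{13}$$

Our lower bounds for (1) hold for each fixed shift. We keep $U_n$ in place and translate the wavelet grid instead. For any transform, $V$ denotes the span of the lost synthesis vectors, that is, of the corresponding columns of $A^{-1}$.

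**Lemma 4.1.** *Let $r\in(1,2]$ and $c_0,H>0$. Suppose that on an event $E$ there is a random $v\in V$, with $Dv$ supported in $nO$, such that*

$$\mathbb E[\langle\kappa,v\rangle\mid E]\le-c_0n,\qquad\mathbb E[\|Dv\|_r^r\mid E]\le Hn^{2-r}.$$

*Then $n^{-2}\mathbb E\|\hat u-U_n\|_1\ge c\,\mathbb P(E)H^{-1/(r-1)}$, where $c$ depends on $c_0$ and $r$.*

*Proof.* By (13),

$$TV(\hat u)\ge\langle z,D\hat u\rangle\ge TV(U_n)-C\|\hat u-U_n\|_1/n .$$

For vectors $a\ne0$ and $b$, we have

$$|a+b|-|a|-\frac{a\cdot b}{|a|}\le\min\Big\{2|b|,\frac{|b|^2}{2|a|}\Big\}\le2|b|^r|a|^{1-r}.$$

Thus, for $t>0$,

$$TV(\hat u)\le TV(U_n+tv)\le TV(U_n)+t\langle\kappa,v\rangle+Ct^rn^{r-1}\|Dv\|_r^r .$$

Combining the two estimates gives $Cn^{-2}\,\mathbb E[\|\hat u-U_n\|_1\mid E]\ge c_0t-Ct^rH$. Optimize in $t$. □

### 4.2 Comparison of Wavelets

**Theorem 4.2.** *For model (1) with the Haar transform, (3) holds for all $p\in(0,1)$ and all $n$ above an absolute constant.*

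*Proof.* Choose a dyadic square $Q_0$ of level $m_0=J-6$ that lies in $nO$ together with its neighbors. We give two constructions for Lemma 4.1, both with $r=2$.

*First construction: small $q$.* On each child of a square $Q$, let $\pi_Q$ be the distance to the complement of that child, normalized to have mean one. Put $\eta_Q^i=\pi_Q\psi_Q^i$. Then $|\eta^i_Q|\le C$ and $\|D\eta_Q^i\|_2\le C$. Moreover, $\eta_Q^i$ has mean zero, and has the same Haar coefficients as $\psi_Q^i$ at the level of $Q$ and at all higher levels.

Start from $v_{m_0}=\eta^2_{Q_0}$. Pairing the upper and lower halves of $Q_0$ in (13) gives $\langle\kappa,v_{m_0}\rangle\le-cn$. For $m=m_0,\dots,1$, set

$$v_{m-1}=v_m-\Delta_m,\qquad\Delta_m=\sum_{(Q,i)\text{ received, of level }m}\alpha_Q^i\eta_Q^i,\qquad\alpha_Q^i=4^{-m}\langle v_m,\psi_Q^i\rangle .$$

Each step removes the received coefficients at level $m$ and leaves higher levels unchanged. Thus $v_0\in V$, and $v_0$ is supported in $Q_0$.

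The Poincaré inequality gives $\sum(\alpha_Q^i)^2\le C\|Dv_m\|_2^2$, where the sum covers all indices of level $m$. The losses at this level are independent of $v_m$. By bounded overlap of the supports,

$$\|D\,\mathbb E[\Delta_m\mid v_m]\|_2\le Cq\|Dv_m\|_2,\qquad\mathbb E[\|D\Delta_m\|_2^2\mid v_m]\le Cq\|Dv_m\|_2^2.$$

Expanding the square and iterating gives $\mathbb E\|Dv_m\|_2^2\le C(1+Cq)^{J-m}$. By (13) and the Cauchy–Schwarz inequality,

$$\sum_m\mathbb E|\langle\kappa,\Delta_m\rangle|\le Cq\sum_m2^m(1+Cq)^{(J-m)/2}\le Cqn$$

for small $q$. Hence there is an absolute $q_0>0$ such that $\mathbb E\langle\kappa,v_0\rangle\le-cn$ for $q\le q_0$. In this range, Lemma 4.1 gives $\operatorname{err}(U_n)\ge cn^{-Cq}$.

*Second construction: all $p$.* Condition on the loss of $\psi_{Q_0}^2$ and start from $v=\psi_{Q_0}^2$. Again $\langle\kappa,v\rangle\le-cn$. For $v$ constant on level-$m$ squares, let

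$$\mathcal E_m(v)=2^{-m}\|Dv\|_2^2 .$$

This is the sum of the squared jumps between adjacent level-$m$ squares. Initially $m=m_0-1$ and $\mathcal E_m(v)\le C$.

Suppose $m\ge2$. For $T\subset Q_0$ of level $m-1$ and $i=1,2$, put $g_T^i=2^{2-m}\langle Dv,D\psi_T^i\rangle$. Exactly one side of $T$ normal to $e_i$ lies on the boundary of its parent. If $v$ jumps by $d$ there, then $g_T^i=\pm2d$. The sides parallel to $e_i$ contribute zero, because $\psi_T^i$ has mean zero along them. Each nonzero jump borders two or four of the squares $T$, so

$$8\mathcal E_m(v)\le\sum_{T,i}(g_T^i)^2\le16\mathcal E_m(v).$$

Define $v'=v-\tau\sum_{(T,i)\text{ lost}}g_T^i\psi_T^i$. It belongs to $V$ and is constant on level-$(m-2)$ squares. Bounded overlap gives

$$\mathcal E_{m-2}(v')\le4\mathcal E_m(v)-(2\tau-C\tau^2)\sum_{(T,i)\text{ lost}}(g_T^i)^2 .$$

The losses at level $m-1$ are independent of $v$. For a small absolute $\tau>0$, we therefore obtain

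$$\mathbb E[\mathcal E_{m-2}(v')\mid v]\le4(1-2\tau p)\,\mathcal E_m(v).$$

Iterate until $m\le1$. The final function satisfies $\mathbb E\|Dv\|_2^2\le Cn^{1-cp}$. By (13) and the Cauchy–Schwarz inequality, the expected total change in $\langle\kappa,v\rangle$ is at most

$$C\tau\sum_m2^m2^{(J-m)/2}\le C\tau n .$$

For $\tau$ small enough, Lemma 4.1 gives $\operatorname{err}(U_n)\ge cp\,n^{-1+cp}$.

The two bounds imply (3) once $C\ge1/q_0$. □

In particular, if $q$ varies with $n$, Haar inpainting is uniformly consistent on $\{TV(u)\le n\}$ if and only if $q\log n\to\infty$.

For smoother wavelets, a single lost synthesis vector is an effective perturbation.

**Theorem 4.3.** *Let $A$ come from a compactly supported biorthogonal wavelet system. Suppose that, for some $r\in(1,2]$, its synthesis scaling function $\varphi$ belongs to $W^{1,r}(\mathbb R)$ and its analysis scaling function $\tilde\varphi$ belongs to $L^{r/(r-1)}(\mathbb R)$. Then model (1) satisfies $\operatorname{err}(U_n)\ge cp$ for $n\ge n_0$, where $c$ and $n_0$ depend only on the wavelet.*

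*Proof.* Normalize $\int\varphi=1$, and let $\psi$ be the synthesis wavelet. For a large fixed integer $L$, put

$$\Psi_a(\xi)=\varphi\big(2^L(\xi_1-a_1)\big)\,\psi\big(2^L(\xi_2-a_2)\big).$$

For every shift, the wavelet grid of mesh $2^{-L}$ contains a point $a$ such that $\Psi_a$ is supported in a fixed compact subset of $O$. Up to a scalar, the associated synthesis vector $v$ is determined by

$$\Psi_a(\xi)=\sum_xv(x)(\varphi\otimes\varphi)(n\xi-x),\qquad v(x)=\int\Psi_a\Big(\frac{x+y}n\Big)(\tilde\varphi\otimes\tilde\varphi)(y)\,dy .$$

Hölder's inequality in the second formula gives $\|v\|_1\le Cn^2$ and

$$\|Dv\|_r^r\le Cn^2\sum_{i=1}^2\|\Psi_a(\cdot+e_i/n)-\Psi_a\|_{L^r}^r\le Cn^{2-r}.$$

Integrate the first formula against $e^{\xi_2}$ and use (13). Uniformly in the shift,

$$n^{-1}\langle\kappa,v\rangle=-\varepsilon e^{a_2}4^{-L}\int e^{2^{-L}t}\psi(t)\,dt+O(1/n).$$

The function $\zeta\mapsto\int e^{\zeta t}\psi(t)\,dt$ is entire and not identically zero, so it does not vanish at $2^{-L}$ for large $L$. Apply Lemma 4.1 to $v$ or $-v$, on the event that this coefficient is lost. □

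**Remark 4.4.** The hypothesis holds with $r=2$ for the 5-3 and 7-9 wavelets [7]. It also holds for the Daubechies orthonormal wavelets with at least six taps, which are $C^1$ [9, Chapter 7].

The four-tap mask is $\frac12(1+z)^2(a_++a_-z)$, with $a_\pm=(1\pm\sqrt3)/2$. Iterating the refinement equation $m$ times bounds the $L^r$ norm of the second difference of $\varphi$ at step $2^{-m}$ by

$$C\,2^{-m}\Big(\frac{|a_+|^r+|a_-|^r}2\Big)^{m/r}.$$

Since $|a_+|+|a_-|=\sqrt3<2$, the dyadic difference quotients of $\varphi$ converge in $L^r$ for $r>1$ close to $1$. Thus $\varphi\in W^{1,r}$, and $\tilde\varphi=\varphi$ is bounded. Haar is therefore the only Daubechies orthonormal wavelet for which (1) is consistent on all Lipschitz images.

### 4.3 Arbitrary Decoders for Daubechies 7-9

A *decoder* is any measurable map from the shift, the loss pattern and the received coefficients to an image. We follow the JPEG2000 convention, in which the seven-tap low-pass filter is used for synthesis. By [7], its symbol is

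$$m_0(\omega)=\cos^4(\omega/2)\,\big(1+a\sin^2(\omega/2)\big),$$

where $-1/a$ is the real root of $P(y)=1+4y+10y^2+20y^3$. Since $P$ is increasing and $P(-1/3)=1/27>0$, we have $0<a<3$. Write $1+a=2^{2-2\delta}$, with $\delta\in(0,1)$.

The image must be chosen before the shift, so we cannot simply take it to be a lost wavelet. We instead choose a random $C^1$ image whose distribution changes little when a small multiple of any translate of that wavelet is added.

**Theorem 4.5.** *Let $A$ be the Daubechies 7-9 transform and $p\in(0,1)$. For every sequence of decoders, one for each $n$, there is a periodic $C^1$ function $f$ with $0\le f\le1$ and $|\nabla f|\le1$ such that*

$$\limsup_{n\to\infty}\ \operatorname{err}\big(f(\cdot/n)\big)\ge cp .$$

*Proof.* Let $n\ge4$. Let $b$ be the coarsest synthesis vector that is high-pass in $x_1$ and low-pass in $x_2$. The coarsest periodic low-pass vector is constant. After normalization, $b(x)=B(x_1/n)$, where $B$ is the real trigonometric polynomial

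$$B(t)=\sum_{k\text{ odd},\ |k|<n/2}\beta_ke^{2\pi ikt},\qquad|\beta_k|=\prod_{j=1}^{J-1}m_0(\pi k/2^j).$$

For these $k$,

$$\prod_{j=1}^{J-1}|\cos(\pi k/2^{j+1})|=\frac2{n|\sin(\pi k/n)|}\in\Big[\frac2{\pi|k|},\frac1{|k|}\Big].$$

Each factor $1+a\sin^2(\pi k/2^{j+1})$ lies in $[1,1+a]$, and the factors with $2^j>|k|$ have bounded product. Hence

$$|\beta_k|\le C|k|^{-2-2\delta},\qquad\|b\|_1\ge n^2|\beta_1|\ge(2/\pi)^4n^2.\tag{14}$$

Take independent standard Gaussians $X_k,Y_k$, and set

$$\Gamma(t)=\sum_{k\ge1}k^{-3/2-\delta}(X_k\cos2\pi kt+Y_k\sin2\pi kt).$$

The differentiated series has increments of variance at most $C|t-t'|^{2\delta}$. By Kolmogorov's continuity theorem, $\Gamma$ is almost surely $C^1$. Fix $L$ so that the event $E=\{\|\Gamma\|_\infty\le L,\ \|\Gamma'\|_\infty\le L\}$ has probability at least $7/8$. On $E$, the image

$$f_\Gamma(\xi)=\frac12+\frac{\Gamma(\xi_1)}{2L}$$

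satisfies the bounds in the statement.

Put $B_s=B(\cdot+s_1/n)$. By (14), the Kullback–Leibler divergence between the laws of $\Gamma+\tau B_s$ and $\Gamma$ is

$$2\tau^2\sum_{k\ge1}k^{3+2\delta}|\beta_k|^2\le C\tau^2,$$

uniformly in $n$ and $s$. By Pinsker's inequality, we can fix an absolute $\tau>0$ such that these laws differ by at most $1/4$ on every event.

Now fix a shift and a loss pattern in which $b$ is lost. Say that the decoder *succeeds* if its $\ell^1$ error is less than $\tau\|b\|_1/(4L)$. The shifted samples of $f_\Gamma$ and $f_{\Gamma+\tau B_s}$ differ by $\tau b/(2L)$ and produce the same data. The decoder cannot succeed on both. Its probability $\sigma$ of succeeding on $f_\Gamma$ therefore satisfies $\sigma+(\sigma-1/4)\le1$, so $\sigma\le5/8$. Thus, with probability at least $1/4$, the event $E$ occurs and the decoder fails.

Let $\phi_n(\Gamma)$ be the probability of failure on $f_\Gamma$ over shifts and losses. Since $b$ is lost with probability $p$, Fubini's theorem gives $\mathbb E[1_E\,\phi_n]\ge p/4$ for every $n\ge4$. The law of $\Gamma$ does not depend on $n$, so the reverse Fatou lemma gives

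$$\mathbb E\big[1_E\limsup_n\phi_n\big]\ge p/4 .$$

Some realization in $E$ therefore has $\limsup_n\phi_n\ge p/4$. By (14), each failure incurs a mean absolute error of at least $c$. □

## 5 Conclusion

We have studied the accuracy of noiseless TV wavelet inpainting under independent losses, for periodic full-depth transforms on a randomly shifted grid. With the Haar wavelet, any fixed positive fraction of the coefficients restores all images of bounded normalized TV at a polynomial rate. With the other Daubechies wavelets the model is inconsistent, and with the 7-9 wavelet so is every decoder. These results are asymptotic. The constants have not been optimized, and they do not rank the wavelets at any particular image size. For Haar, we have determined the order of the exponent at both ends of the range of $p$. Its exact value, for example at $p=1/2$, remains open.
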